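\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1]{\medskip\noindent{\bf Proof #1:}}{\hfill$\Box$\medskip}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\pvec}{\boldsymbol{\theta}}
\newcommand{\Ai}{\operatorname{Ai}}
\allowdisplaybreaks

\begin{document}

\title{Patterns of i.i.d.\ Sequences: How Far Their Conditional Entropy\\ Can Exceed the Source Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{pattern} of a sequence is obtained by renaming its letters $1,2,\ldots$ as they first appear. A pattern has no more entropy than its sequence, yet its next index can be harder to predict than the next letter. This paper determines by how much, for discrete independent and identically distributed (i.i.d.)\ sources of finite entropy. As $n\to\infty$, the largest excess of the next index entropy, given $n$ indices, over the source entropy is
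\[
 \frac{1}{2\ln\ln n}-\frac{2^{-1/3}z_1}{(\ln\ln n)^{4/3}}+O\left((\ln\ln n)^{-3/2}\right)
\]
nats, where $-z_1$ is the first zero of the Airy function. For all sources that attain both terms, the rescaled probability of the next letter has one limit law, with a squared Airy function as its density. The largest excess is also found, to first order, for every growing bound on the alphabet size, for every fixed bound on the entropy, and, without these constraints, for blocks of future indices of any length. For a fixed source, the excess is at most $o(1/(\ln n\,\ln\ln n))$, and this rate cannot be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Work on compression over unknown alphabets (see, e.g., \cite{osz04}, \cite{shamir06}) has led to the study of \emph{patterns} and of their entropy. The pattern $\psi^n=\Psi(x^n)$ of a sequence $x^n$ replaces each letter by an \emph{index}, namely its rank in the order of first appearances. For example, $\Psi(\mathit{excess})=123144$. Let $X^n$ be drawn i.i.d.\ from a discrete distribution $\pvec$ with finite entropy $H_\theta(X)$.\footnote{All entropies are in nats.} Passing to the pattern lowers the block entropy by
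\begin{equation}
 D_\theta(n)\dfn nH_\theta(X)-H_\theta(\Psi^n)=H_\theta(X^n\mid\Psi^n)\ge0 .
\end{equation}

Gemelos and Weissman \cite{gw06} and Orlitsky, Santhanam, Viswanathan and Zhang \cite{osvz06} proved that the pattern has entropy rate $H_\theta(X)$, and \cite{osvz06} also bounds the speed of convergence. Shamir bounded $D_\theta(n)$ for general sources in \cite{part1}, and evaluated the bounds for several families in \cite{part2}. Section~4.3 of \cite{part2} points out that $D_\theta(n)$ need not increase with $n$. In other words, for $m>n$ the \emph{excess}
\begin{equation}
 \Delta_\theta(n,m)\dfn H_\theta\left(\Psi_{n+1}^m\mid\Psi^n\right)-(m-n)H_\theta(X)=D_\theta(n)-D_\theta(m)
\end{equation}
can be positive. The next index excess $\Delta_\theta(n)\dfn\Delta_\theta(n,n+1)$ is computed numerically in \cite{part2} for two and three letters. It is described there as an effect of small alphabets and of rapidly decaying distributions.

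This paper asks how large the excess can be. The question does not appear to have been studied. Limit theorems for a fixed source do not answer it, because their convergence is not uniform: $\inf_\theta\Delta_\theta(n)=-\infty$ for every $n$. The general block bounds do not answer it either, because their error terms are much larger than one increment of $D_\theta$.

It is shown below that the largest next index excess tends to $0$, but only as $1/(2\ln\ln n)$. This is achieved by large alphabets, of about $n/\ln\ln n$ letters. The second order term and the limiting shape of the extremal sources are found as well. The same methods give the first order answer under constraints on the alphabet size or on the entropy, and for blocks of future indices.

The derivation expresses the excess through the number of earlier occurrences of the next letter. Prediction from occurrence counts goes back to Good \cite{good53} and Robbins \cite{robbins56}. The predictors compared here are pattern versions of the oracles of Orlitsky and Suresh \cite{os15} and of Han, Niles-Weed, Shen and Wu \cite{hnsw25}. Those papers bound the regret of an estimator with respect to an oracle. Here the loss of the oracle itself is needed, balanced against what the pattern saves by not naming new letters. This balance leads to an eigenvalue problem. Obtaining a second order term by minimizing Fisher information is an idea from minimax estimation; see Bickel \cite{bickel81} and, for Poisson means, Johnstone and MacGibbon \cite{jm92}.

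Section~\ref{sec:prelim} sets notation. Section~\ref{sec:general} states general bounds on the excess, and Section~\ref{sec:results} presents the main results. The proofs follow in Sections~\ref{sec:pf_general}--\ref{sec:pf_blocks}.

\section{Preliminaries}
\label{sec:prelim}

A \emph{source} is a probability vector $\pvec=(\theta_1,\theta_2,\ldots)$ over a finite or countable alphabet, with $0<\theta_i<1$ and $H_\theta(X)<\infty$. The letter $C$ denotes absolute constants, which may change between occurrences. Constants in $O(\cdot)$ never depend on the source. Write $x^+\dfn\max\{x,0\}$, and
\begin{equation}
 L\dfn\ln\ln n,\qquad w\dfn(2L)^{2/3},\qquad r\dfn m/n .
\end{equation}

Let $d(x,y)\dfn x\ln(x/y)-x+y$, with $d(0,y)=y$. This function is nonnegative, jointly convex and positively homogeneous, and hence subadditive. It satisfies
\begin{equation}
 \label{eq:d}
 d(x,y)\le\frac{(x-y)^2}{y},\qquad d(x,y)\le|x-y|\max\left\{1,\ln\frac xy\right\}.
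\end{equation}

Let $N_i$ count the occurrences of letter $i$ in $X^n$. For $j\ge0$, let $M_j$ be the total probability of the letters with $N_i=j$. For $j\ge1$, let $\Phi_j$ be the number of these letters. Set $\Phi_0\dfn1$, since all unseen letters lead to the same next index. Define
\begin{equation}
 \Lambda\dfn n\theta_{X_{n+1}},\qquad J\dfn N_{X_{n+1}} .
\end{equation}
These are the mean and the actual number of earlier occurrences of the next letter. Given $\Lambda=\lambda$, the law of $J$ is
$\beta_j(\lambda)\dfn\binom nj(\lambda/n)^j(1-\lambda/n)^{n-j}$, and $E_\lambda$ denotes expectation under it. Let
\begin{equation}
 a_n(\lambda)\dfn E_\lambda\ln\frac{\lambda}{\max\{J,1\}} .
\end{equation}
For a finite measure $\nu$ on $(0,n)$, define
\begin{equation}
 g_j(\nu)\dfn\int\beta_j\,d\nu,\quad
 f_j(\nu)\dfn\int\frac j\lambda\,\beta_j\,d\nu,\quad
 A(\nu)\dfn\int a_n\,d\nu,\quad
 F(\nu)\dfn\sum_{j=1}^n d(g_j,f_j).
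\end{equation}
Unless stated otherwise, $\nu$ is the law of $\Lambda$, to which letter $i$ contributes mass $\theta_i$ at $n\theta_i$. In that case $g_j=P(J=j)=EM_j$, and $f_j=jE\Phi_j/n$ for $j\ge1$. The part of $\nu$ contributed by a set $S$ of letters is denoted by $\nu_S$.

Note that $(j/\lambda)\beta_j(\lambda)$ is the probability of $j-1$ successes in $n-1$ trials. Thus, for any probability measure $\nu$ taken as the law of $\Lambda$, and for $1\le j\le n$,
\begin{equation}
 \label{eq:f}
 \sum_{l=1}^nf_l=1,\qquad
 f_j=g_{j-1}+\frac{jg_j-(j-1)g_{j-1}}{n},\qquad
 \frac{f_j}{g_j}=E\left[\frac J\Lambda\,\Big|\,J=j\right].
\end{equation}

Let $\rho(v)\dfn|v-1-\ln v-(v-1)^2/2|$ for $v>0$. This function is convex, since $\rho''(v)=|1-v^{-2}|$.

\begin{lemma}
\label{lem:moments}
For $1\le\lambda<n$, both $E_\lambda|J/\lambda-1|^3$ and $E_\lambda[\rho(J/\lambda);J\ge1]$ are $O(\lambda^{-3/2})$, and
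\begin{equation}
 \label{eq:a}
 a_n(\lambda)=\frac1{2\lambda}-\frac1{2n}+O\left(\lambda^{-3/2}\right).
\end{equation}
For all $\lambda\in(0,n)$, $a_n(\lambda)\le\min\{\ln\lambda,C\}$.
\end{lemma}

\begin{proof}{of Lemma~\ref{lem:moments}}
Let $Z=J/\lambda-1$. Then $EZ=0$, $EZ^2=1/\lambda-1/n$, and $EZ^4\le4/\lambda^2$. The last bound gives $E|Z|^3=O(\lambda^{-3/2})$. Consider
$\left|\ln(\lambda/\max\{J,1\})+Z-Z^2/2\right|$, which equals $\rho(J/\lambda)$ if $J\ge1$. It is at most $|Z|^3$ when $Z\ge-1/2$. Otherwise it is at most $\ln\lambda+2$, and $P(Z<-1/2)\le e^{-\lambda/8}$ by Chernoff's bound. Its mean is therefore $O(\lambda^{-3/2})$, which proves the claims for $\lambda\ge1$. The bound $a_n(\lambda)\le\ln\lambda$ is immediate, and with \eqref{eq:a} it gives $a_n\le C$.
\end{proof}

Finally, let $-z_1>-z_2>\cdots$ be the zeros of the Airy function $\Ai$, where $z_1=2.3381\ldots$. The operator $\phi\mapsto-\phi''+t\phi$ on $L^2(0,\infty)$, with $\phi(0)=0$, has a complete system of eigenfunctions $\Ai(t-z_l)$ with eigenvalues $z_l$ (see, e.g., \cite{vs04}). The first of these, normalized in $L^2$, is
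\begin{equation}
 \varphi(t)\dfn\Ai(t-z_1)/\Ai'(-z_1),\qquad t\ge0 .
\end{equation}
Both $\varphi$ and $\varphi'$ decay faster than exponentially. For every compactly supported Lipschitz function $\phi$ with $\phi(0)=0$,
\begin{equation}
 \label{eq:airy}
 \mathcal E(\phi)\dfn\int_0^\infty\left(\phi'^2+t\phi^2\right)dt\;\ge\;
 z_1\|\phi\|^2+(z_2-z_1)\left\|\phi-\langle\phi,\varphi\rangle\varphi\right\|^2,
\end{equation}
while $\mathcal E(\varphi)=z_1$.

\section{General Bounds}
\label{sec:general}

The first theorem approximates the next index excess uniformly over all sources.

\begin{theorem}
\label{th:formula}
For every source and every $n\ge2$,
\begin{equation}
 \label{eq:formula}
 \Delta_\theta(n)=A-F-g_0\ln\frac{ng_0}{e}-R,\qquad\mbox{where}\quad 0\le R\le Cn^{-1/6}\ln n .
\end{equation}
\end{theorem}

Term $A$ is the cost of guessing the probability of an index from its count. It is about $1/(2n)$ for each letter with $1\ll n\theta_i\ll n$. Term $F$ is the part of that cost which is recovered by knowing which probabilities the source contains. By \eqref{eq:f}, it is essentially the divergence between the laws of $J$ and $J+1$, and so acts as a discrete Fisher information. The third term reflects the saving on new letters. A remainder similar to $R$ is bounded in \cite{hnsw25} at the faster rate $n^{-2/3}$, under Poisson sampling and up to logarithmic factors that depend on the alphabet size. The simpler estimate here is free of the alphabet size, which the results below require.

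Two consequences separate the contributions of the letters.

\begin{corollary}
\label{cor:upper}
For every $\delta\in(0,1)$ there is an $n_0$ such that, for all sources, all $m>n\ge n_0$, and all $W\ge n_0$,
\begin{equation}
 \label{eq:upper}
 \Delta_\theta(n,m)\le2W\ln r+\sum_i\left[\frac{1+\delta}{2}\ln r-(1-\delta)\left(1-\frac1r\right)(1-\theta_i)^n\ln W\right]^+ .
\end{equation}
\end{corollary}

\begin{corollary}
\label{cor:lower}
For every source, every set $S$ of its letters, and every $n\ge2$,
\begin{equation}
 \label{eq:lower}
 \Delta_\theta(n)\ge A(\nu_S)-F(\nu_S)-g_0(\nu_S)\ln n-\sum_{i\notin S}\theta_i(1-\theta_i)^n\ln\frac1{\theta_i}-Cn^{-1/6}\ln n .
\end{equation}
\end{corollary}

The next theorem supplies sources with a large excess over an alphabet of a given size. They are random perturbations of the uniform distribution.

\begin{theorem}
\label{th:exist}
Let $k\ge2$, $0<\varepsilon\le1/8$, and $m,\ell>n$. There is a source with $k$ letters for which
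\begin{equation}
 \label{eq:exist}
 \Delta_\theta(n,m)\ge\min\left\{1,\frac{m-n}{\ell-n}\right\}\Gamma-\min\{k,m-n\}\,e^{-(1-2\varepsilon)n/k}\ln k,
\end{equation}
where
\begin{equation}
 \label{eq:Gamma}
 \Gamma\dfn\frac{k-1}{2}\ln\frac{\ell}{n/(1-2\varepsilon)+\pi^2k/\varepsilon^2}-6k\left(\frac{\varepsilon^2\ell}{k^3}\right)^{1/5}-3\sqrt k .
\end{equation}
\end{theorem}

The first term of \eqref{eq:exist} accounts for the information that later indices carry about which index belongs to which letter. The second accounts for the letters that have not occurred by time $n$.

\section{The Largest Excess for Some Classes of Sources}
\label{sec:results}

\subsection{All Sources}

\begin{theorem}
\label{th:main}
Let $n\to\infty$. Then,
\begin{equation}
 \label{eq:main}
 \sup_{\pvec}\left[H_\theta(\Psi_{n+1}\mid\Psi^n)-H_\theta(X)\right]
 =\frac1{2L}-\frac{2^{-1/3}z_1}{L^{4/3}}+O\left(L^{-3/2}\right).
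\end{equation}
For any sequence of sources whose excess at time $n$ is within $o(L^{-4/3})$ of this supremum,
\begin{equation}
 \label{eq:shape}
 \frac{n\theta_{X_{n+1}}-L}{(2L)^{2/3}}
\end{equation}
converges in distribution to the law with density $\Ai(t-z_1)^2/\Ai'(-z_1)^2$ on $t\ge0$.
\end{theorem}

The three main terms of \eqref{eq:formula} explain the result. Letters of probability near $\lambda/n$ give $A\approx1/(2\lambda)$, which favors a small $\lambda$. New letters save about $e^{-\lambda}\ln n$, which rules out $\lambda$ much below $L$. If all probabilities are equal, $F$ cancels $A$. Spreading $\Lambda$ over a width $y$ above $L$ reduces $F$ to order $1/y^2$, and lowers $A$ by order $y/L^2$. The two losses balance when $y$ is of order $L^{2/3}$. Since $L$ grows very slowly, \eqref{eq:main} is a limit statement, and is not a numerical approximation for practical $n$.

\subsection{Bounded Entropy and Fixed Sources}

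The extremal sources of Theorem~\ref{th:main} change with $n$, and their entropy is unbounded. A bound on the entropy reduces the largest excess by a logarithmic factor.

\begin{theorem}
\label{th:entropy}
Fix $H_0>0$, and let $n\to\infty$. Then,
\begin{equation}
 \label{eq:entropy}
 \sup_{\pvec:\,H_\theta(X)\le H_0}\Delta_\theta(n)=(1+o(1))\frac{H_0}{2\ln n\,\ln\ln n}.
\end{equation}
Every fixed source satisfies $[\Delta_\theta(n)]^+=o\left(1/(\ln n\,\ln\ln n)\right)$. Conversely, for every positive sequence $\varepsilon_n\to0$, there is a fixed source with $\Delta_\theta(n)\ge\varepsilon_n/(\ln n\,\ln\ln n)$ for infinitely many $n$.
\end{theorem}

\subsection{Bounded Alphabets}

\begin{theorem}
\label{th:alphabet}
Fix $r_0>1$, and let $\min\{k,n\}\to\infty$. Then, uniformly over $n<m\le r_0n$,
\begin{equation}
 \label{eq:alphabet}
 \sup_{\pvec:\,\text{at most $k$ letters}}\Delta_\theta(n,m)=(1+o(1))\cdot\frac12\min\left\{k,\frac{n}{\ln\ln n}\right\}\ln\frac mn .
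\end{equation}
The value $k=\infty$ is allowed. In particular, the largest next index excess is $(1+o(1))\min\{k/(2n),1/(2L)\}$.
\end{theorem}

Thus the effect observed in \cite{part2} for two and three letters grows linearly with the alphabet size. It keeps growing past $k=n/\ln n$, where a sample ceases to contain all the letters, and saturates at $k=n/\ln\ln n$. The constant for a fixed $k$ is not determined here.

\subsection{Long Blocks}

Theorem~\ref{th:alphabet} with $k=\infty$ covers bounded ratios $m/n$. For the remaining range, define
\begin{equation}
 G(s)\dfn
 \begin{cases}
 \sup_{\lambda>0}\,(s-e^{-\lambda})/\lambda, & 0<s\le1,\\
 (1+2s)/3, & s\ge1 .
 \end{cases}
\end{equation}
For $s<1$, the supremum is attained at the positive root $\lambda_s$ of $(1+\lambda)e^{-\lambda}=s$, and $G(s)=s/(1+\lambda_s)$. Hence $G$ is continuous, and $G(s)=(1+o(1))s/\ln(1/s)$ as $s\to0$.

\begin{theorem}
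\label{th:long}
Let $n\to\infty$ and $m/n\to\infty$, and define $s$ by $m=n^{1+2s}$. Then,
\begin{equation}
 \label{eq:long}
 \sup_{\pvec}\left[D_\theta(n)-D_\theta(m)\right]=(1+o(1))\,G(s)\,n\ln n .
\end{equation}
\end{theorem}

Theorem~\ref{th:long} gives the largest part of the decrease at length $n$ that can be lost by length $m$. The behavior changes at $m=n^3$. Below this point, nearly uniform sources with about $n/\lambda_s$ letters are extremal. Above it, the answer is $(n/3)\ln m$, and it is attained by the linear monotonic distributions of \cite{part2} with about $m^{1/3}$ letters.

\section{General Bounds - Proofs}
\label{sec:pf_general}

\begin{proof}{of Theorem~\ref{th:formula}}
The probability of a pattern depends only on the multiset of its counts. Hence, given $\Psi^n$, each of the $\Phi_j$ possible next indices with count $j$ has probability $\hat M_j/\Phi_j$, where $\hat M_j\dfn E[M_j\mid\Psi^n]$. Let $\omega_j\dfn g_j/E\Phi_j$, $R_j\dfn E\,d(\hat M_j,\omega_j\Phi_j)$, and $R\dfn\sum_{j=0}^nR_j\ge0$. Then,
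\begin{align*}
 \Delta_\theta(n)+R
 &\stackrel{(a)}{=}E\ln\frac\Lambda n-\sum_{j=0}^ng_j\ln\omega_j\\
 &\stackrel{(b)}{=}A-g_0\ln(ng_0)-\sum_{j=1}^ng_j\ln\frac{g_j}{f_j}
 \;\stackrel{(c)}{=}\;A-F-g_0\ln\frac{ng_0}{e}.
\end{align*}
Here $(a)$ holds because the linear terms of $d$ cancel in expectation and $H_\theta(X)=-E\ln(\Lambda/n)$. Step $(b)$ uses $\omega_0=g_0$ and $\omega_j=jg_j/(nf_j)$, and $(c)$ uses $\sum_{j\ge1}(f_j-g_j)=g_0$.

It remains to bound $R$ from above. The value $\omega_j$ minimizes $E\,d(\hat M_j,\omega\Phi_j)$ over $\omega>0$. Together with Jensen's inequality, this gives
\begin{equation}
 \label{eq:Rj}
 R_j\le E\,d(M_j,\omega\Phi_j)\qquad\mbox{for every }\omega>0 .
\end{equation}
For $j>n^{1/6}$, take $\omega=j/n$. By subadditivity and \eqref{eq:d},
\[
 \sum_{j>n^{1/6}}R_j\le\sum_iE\left[d\left(\theta_i,\frac{N_i}n\right);N_i>n^{1/6}\right]
 \le n^{5/6}\sum_iE\left(\theta_i-\frac{N_i}n\right)^2\le n^{-1/6}.
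\]

Now let $j\le n^{1/6}$. Call a letter small if $\theta_i\le\tau\dfn2n^{-5/6}$. Let $M_j'$ and $\Phi_j'$ be defined as $M_j$ and $\Phi_j$, but with the small letters only, keeping $\Phi_0'=1$. Let $\omega'=EM_j'/E\Phi_j'$, or $\omega'=0$ if there are no small letters. Note that $\omega'\le\tau$ if $j\ge1$. The variable $M_j'-\omega'\Phi_j'$ has mean $0$, and changes by at most $2\tau$ when one $X_t$ is changed. By the Efron--Stein inequality, its variance is $O(n\tau^2)=O(n^{-2/3})$.

There are at most $n$ letters that are not small. By Chernoff's bound, each has $N_i\le n^{1/6}$ with probability at most $\exp(-n^{1/6}/4)$. Hence $\omega=\omega'+n^{-2}$ satisfies $E|M_j-\omega\Phi_j|=O(n^{-1/3})$. Also, $M_j\le n^2\omega\Phi_j$. By \eqref{eq:d} and \eqref{eq:Rj}, $R_j=O(n^{-1/3}\ln n)$. Summing over $j\le n^{1/6}$ completes the proof.
\end{proof}

\begin{proof}{of Corollary~\ref{cor:upper}}
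Since $d(g_0,W/n)\ge0$, Theorem~\ref{th:formula} gives, for every $W>0$,
\begin{equation}
 \label{eq:W}
 \Delta_\theta(n)\le A-F+\frac Wn-g_0\ln W .
\end{equation}
Apply this at each time $t\in[n,m)$, and drop $F$. Apart from the term $W/t$, the bound is a sum over the letters of $\theta_i\left[a_t(t\theta_i)-(1-\theta_i)^t\ln W\right]$.

Using Lemma~\ref{lem:moments}, choose $c>1$ such that $e^{-c}\le\delta/2$ and $a_t(\lambda)\le(1+\delta/2)/(2\lambda)$ for $\lambda\ge c$. If $t\theta_i<c$ and $n_0$ is large, then $(1-\theta_i)^t\ge e^{-2c}$, and so $a_t(t\theta_i)\le\ln c\le(\delta/2)(1-\theta_i)^t\ln W$. In all cases, the term of letter $i$ is at most
\[
 \frac{1+\delta/2}{2t}\cdot\mathbf 1\{m\theta_i\ge c\}-\left(1-\frac\delta2\right)\theta_i(1-\theta_i)^t\ln W .
\]
Letters with $m\theta_i<c$ may thus be discarded. For the others,
\[
 \sum_{t=n}^{m-1}\theta_i(1-\theta_i)^t\ge(1-\theta_i)^n\left(1-e^{-c(1-1/r)}\right)\ge(1-\theta_i)^n(1-e^{-c})\left(1-\frac1r\right),
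\]
where the last step is by concavity. Summing over $t$, with $\sum_{t=n}^{m-1}1/t\le(1+1/n)\ln r$, yields \eqref{eq:upper}.
\end{proof}

\begin{proof}{of Corollary~\ref{cor:lower}}
In \eqref{eq:formula}, use $-g_0\ln(ng_0/e)\ge-g_0\ln(n/e)$. The functionals $A$ and $g_0$ are linear in $\nu$, and $F$ is subadditive and homogeneous. The letters outside $S$ can therefore be split off one by one. For a unit mass at $\lambda$, the definitions give $A-F=\beta_0(\lambda)(\ln\lambda-1)$, so that $A-F-g_0\ln(n/e)=\beta_0(\lambda)\ln(\lambda/n)$. With mass $\theta_i$ at $\lambda=n\theta_i$, this is the contribution of letter $i$ in \eqref{eq:lower}.
\end{proof}

\begin{proof}{of Theorem~\ref{th:exist}}
For a source with $k$ letters, let $\sigma$ be an independent uniform permutation of the alphabet, and let $Y_t=\sigma(X_t)$, as in Shannon's substitution cipher \cite{shannon49}. Let $I_t(\pvec)\dfn I(\sigma;Y^t)=H(Y^t)-tH_\theta(X)$. This is nondecreasing in $t$. It is also concave in $t$, because $(Y_t)$ is stationary. Let $K_t$ be the number of distinct letters in $X^t$. Given $\Psi^t$, the sequence $Y^t$ is uniform over $k!/(k-K_t)!$ values. Hence,
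\begin{equation}
 \label{eq:It}
 I_t(\pvec)=H_\theta(\Psi^t)+E\ln\frac{k!}{(k-K_t)!}-tH_\theta(X),
\end{equation}
and consequently,
\begin{equation}
 \label{eq:DeltaI}
 \Delta_\theta(n,m)\ge I_m-I_n-E[K_m-K_n]\ln k
 \ge\min\left\{1,\frac{m-n}{\ell-n}\right\}(I_\ell-I_n)-E[K_m-K_n]\ln k .
\end{equation}

Let $\xi_1,\ldots,\xi_k$ be i.i.d.\ with density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $\bar\xi$ be their average. Draw the source at random by $\theta_i=(1+\varepsilon(\xi_i-\bar\xi))/k$. Every such source has $|k\theta_i-1|\le2\varepsilon$, and so
\[
 E[K_m-K_n]=\sum_i(1-\theta_i)^n\left[1-(1-\theta_i)^{m-n}\right]\le\min\{k,m-n\}\,e^{-(1-2\varepsilon)n/k}.
\]
It is thus enough to show that the mean of $I_\ell-I_n$ over $\pvec$ is at least $\Gamma$.

The prior is exchangeable, so under the mixture $X^t$ is also uniform given its pattern. Averaging \eqref{eq:It} then gives $EI_t(\pvec)=I(\pvec;X^t)-I(\pvec;\Psi^t)$. Let $h$ denote differential entropy on the hyperplane $\sum_i\theta_i=1$, which has dimension $k-1$. Then,
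\begin{equation}
 \label{eq:three}
 E[I_\ell-I_n]\ge h(\pvec\mid X^n)-h(\pvec\mid X^\ell)-I(\pvec;\Psi^\ell).
\end{equation}

For the first term, Efroimovich's inequality (see \cite[Section~2.2]{alpc19}) states that
\[
 h(\pvec\mid X^n)\ge\frac{k-1}{2}\ln\frac{2\pi e(k-1)}{\mathcal J+E\,\mathcal I(\pvec)},
\]
where $\mathcal J$ and $\mathcal I(\pvec)$ are the traces of the Fisher information matrices of the prior and of the sample. Its regularity condition, that the score of the sample has mean zero, holds since the sample space is finite. Each $\xi_i$ has Fisher information $\pi^2$. The score of an orthogonal projection of $(\xi_i)$ is the conditional mean of the projected score, so $\mathcal J\le(k-1)\pi^2k^2/\varepsilon^2$. Also,
$\mathcal I(\pvec)=n(1-1/k)\sum_i1/\theta_i\le nk(k-1)/(1-2\varepsilon)$.

For the second term, the empirical distribution of $X^\ell$ has mean squared error at most $(k-1)/(k\ell)$. The Gaussian maximum entropy bound gives $h(\pvec\mid X^\ell)\le\frac{k-1}{2}\ln\frac{2\pi e}{k\ell}$. These two estimates produce the first term of \eqref{eq:Gamma}.

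The last term is bounded by quantizing the unordered probabilities, as in the pattern codes of \cite{shamir06}. For $q>0$, round each $\theta_i$ up to a multiple $x_i$ of $q/k$, and normalize $(x_i)$ to a distribution $\tilde{\pvec}$. By \eqref{eq:d},
$\sum_i\theta_i\ln(\theta_i/\tilde\theta_i)\le\sum_id(\theta_i,x_i)\le2q^2$.
The $x_i$ lie in a fixed set of $B\le4\varepsilon/q+2$ values, and the pattern law of $\tilde{\pvec}$ depends only on their multiset. The number of such laws is at most
\[
 \binom{k+B}{B}=\sum_j\binom kj\binom Bj\le\sum_j\frac{(kB)^j}{(j!)^2}\le e^{2\sqrt{kB}} .
\]
The mutual information is at most the mean divergence from the uniform mixture of these laws. By data processing,
\[
 I(\pvec;\Psi^\ell)\le2\ell q^2+2\sqrt{kB}\le2\ell q^2+4\sqrt{k\varepsilon/q}+3\sqrt k .
\]
With $\gamma=(\varepsilon^2\ell/k^3)^{1/5}$ and $q=\sqrt{k\gamma/\ell}$, the right hand side equals $6k\gamma+3\sqrt k$. Substitution in \eqref{eq:three} and \eqref{eq:DeltaI} proves the theorem.
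\end{proof}

\section{The Next Index - Proofs}
\label{sec:pf_next}

Throughout this section, $n$ is large, $T\dfn L^{1/6}$, and $\chi(t)\dfn\min\{1,(2-2t/T)^+\}$. The definition of $w$ gives
\begin{equation}
 \label{eq:scales}
 \frac{w}{2L^2}=\frac2{w^2}=2^{-1/3}L^{-4/3},\qquad
 \frac1{w^2T}=O(L^{-3/2}),\qquad
 \frac{\sqrt L}{w}+\frac{wT}{L}=O\left(\frac1T\right).
\end{equation}

\subsection{Construction of Extremal Sources}

\begin{lemma}
\label{lem:cluster}
For every $\mu\in[(\ln n)^{-2},1]$, there is a finite set $S$ of letters, with probabilities in $[L/n,3L/n]$ that sum to $\mu$, such that
\[
 A(\nu_S)-F(\nu_S)-g_0(\nu_S)\ln n\ge\mu\left[\frac1{2L}-\frac{2z_1}{w^2}-CL^{-3/2}\right].
\]
\end{lemma}

\begin{proof}{of Lemma~\ref{lem:cluster}}
Let $\phi=\chi\varphi/\|\chi\varphi\|$, extended by $0$ to $t<0$. By the decay of $\varphi$ and $\varphi'$, $\mathcal E(\phi)=z_1+O(1/T)$. Let
$u(\lambda)=w^{-1/2}\phi\bigl((\lambda-L-\sqrt L)/w\bigr)$, and let $\nu$ be the probability measure with density $u^2$. It is supported in $[L+\sqrt L,2L]$.

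Differentiation shows that $(j/\lambda-1)\beta_j=(1-\lambda/n)\beta_j'$. Integrating by parts,
\[
 f_j-g_j=-\int\beta_j\,u\left[2\left(1-\frac\lambda n\right)u'-\frac un\right]d\lambda .
\]
Applying the Cauchy--Schwarz inequality and summing over $j$ gives $\sum_j(f_j-g_j)^2/g_j\le(2\|u'\|+1/n)^2$. Therefore,
\begin{equation}
 \label{eq:Fnu}
 F(\nu)\stackrel{(a)}{\le}\sum_{j\ge1}\frac{(f_j-g_j)^2}{2g_j}+\sum_{j\ge1}g_j\,\rho\left(\frac{f_j}{g_j}\right)
 \stackrel{(b)}{\le}\frac2{w^2}\int\phi'^2dt+O(L^{-3/2}),
\end{equation}
where $(a)$ uses $d(x,xv)=x(v-1-\ln v)$, and $(b)$ uses the last identity of \eqref{eq:f}, Jensen's inequality, and Lemma~\ref{lem:moments}.

Next, $\nu$ is replaced by finitely many letters. Let $\kappa=n\mu\int d\nu/\lambda\ge n\mu/(2L)$, and $k=\lfloor\kappa\rfloor$. Cut the support of $\nu$ into $k$ consecutive intervals $B_i$ of equal measure under $d\nu/\lambda$. Give letter $i$ the probability $\theta_i=\mu\,\nu(B_i)$. These probabilities sum to $\mu$. Moreover, $n\theta_i$ is $\kappa/k$ times a point of $B_i$, so $n\theta_i\in[L+\sqrt L,3L]$.

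The measure $\tilde\nu=\nu_S/\mu$ is the image of $\nu$ under the map that sends $B_i$ to $n\theta_i$. The mean displacement of this map is at most $L\max_i\nu(B_i)+2L/k=O(L^2/(n\mu))$. By coupling the binomial trials, the vectors $(g_j)$ and $(f_j)$ change by the same order in $\ell_1$. Along the segment from $\nu$ to $\tilde\nu$, the ratio $g_j/f_j$ stays in $[L/j,3L/j]$, where both partial derivatives of $d$ are $O(\ln n)$. Hence \eqref{eq:Fnu} holds also for $F(\tilde\nu)$.

By \eqref{eq:a} and the tangent bound $1/(2\lambda)\ge1/(2L)-(\lambda-L)/(2L^2)$,
\[
 A(\tilde\nu)\ge\frac1{2L}-\frac2{w^2}\int t\phi^2dt-O(L^{-3/2}).
\]
Finally, $g_0(\tilde\nu)\ln n\le e^{-L-\sqrt L}\ln n=e^{-\sqrt L}$. Combining the three bounds and multiplying by $\mu$ proves the lemma.
\end{proof}

\subsection{All Sources}

\begin{proof}{of Theorem~\ref{th:main}}
The lower bound follows from Corollary~\ref{cor:lower} and Lemma~\ref{lem:cluster} with $\mu=1$. For the upper bound and for \eqref{eq:shape}, since $2z_1<5$, it suffices to consider sources with
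\begin{equation}
 \label{eq:assume}
 \Delta_\theta(n)\ge\frac1{2L}-\frac5{w^2}>0 .
\end{equation}
Define
\[
 j_0\dfn\lfloor L-3\sqrt L\rfloor,\quad y_0\dfn j_0-3\sqrt L,\quad j_1\dfn\lceil2L\rceil,\quad
 V(y)\dfn\min\left\{\frac{(y-y_0)^+}{w},\,T\right\}.
\]

\emph{Removing the low probabilities.} Use \eqref{eq:W} with $W=\sqrt n$. Since $A\le C$, \eqref{eq:assume} forces $g_0=O(1/\ln n)=O(e^{-L})$. Hence,
\[
 p\dfn P(\Lambda<L-\sqrt L)\le g_0/\beta_0(L-\sqrt L)=O\bigl(e^{-\sqrt L}\bigr).
\]
Define $u_j\ge0$ by $u_j^2=P(J=j,\ \Lambda\ge L-\sqrt L)$. Then $\sum_ju_j^2=1-p$ and $u_0^2=O(e^{-L})$. Let
\[
 Q_1\dfn w^2\sum_{j=1}^{j_1}(u_j-u_{j-1})^2,\qquad Q_2\dfn\sum_{j=0}^nV(j)u_j^2,\qquad Q\dfn Q_1+Q_2 .
\]

\emph{Bounding $A$.} For $\lambda\ge L-\sqrt L$, we have $\lambda\ge y_0+wV(\lambda)$. By \eqref{eq:scales},
\[
 \frac1{2\lambda}\le\frac1{2y_0}-\frac{wV(\lambda)}{2y_0(y_0+wT)}
 \le\frac1{2L}-\left(1-\frac CT\right)\frac{2V(\lambda)}{w^2}+O(L^{-3/2}).
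\]
Also, $V(\lambda)\ge E_\lambda V(J)-C/T$. For $\lambda\ge2L$ this holds because $V(\lambda)=T$. For $\lambda<2L$ it holds because $V$ is $(1/w)$-Lipschitz and $E_\lambda|J-\lambda|\le\sqrt{2L}$. The letters with $n\theta_i<L-\sqrt L$ add at most $Cp$ to $A$. Hence, by \eqref{eq:a},
\begin{equation}
 \label{eq:Abound}
 A\le\frac1{2L}-\left(1-\frac CT\right)\frac{2Q_2}{w^2}+O(L^{-3/2}).
\end{equation}

\emph{Bounding $F$.} For $v>0$, differentiation gives
\[
 2(\sqrt v-1)^2-(v-1-\ln v)=\int_1^v(1-x^{-1/2})^2dx .
\]
Let $\tilde\rho(v)$ be the positive part of this integral, with $\tilde\rho(0)=0$. It is convex, and $\tilde\rho(v)\le\min\{v,|v-1|^3\}$. Thus $E_\lambda\tilde\rho(J/\lambda)$ is at most $1$ for every $\lambda$, and is $O(\lambda^{-3/2})$ for $\lambda\ge1$. It follows that
\begin{equation}
 \label{eq:Fbound}
 F\stackrel{(a)}{\ge}2\sum_{j=1}^{j_1}\left(\sqrt{g_j}-\sqrt{f_j}\right)^2-E\tilde\rho(J/\Lambda)
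 \stackrel{(b)}{\ge}\frac{2Q_1}{w^2}-O(L^{-3/2}).
\end{equation}
Step $(a)$ uses \eqref{eq:f} and Jensen's inequality. For $(b)$, note that $\sum_{j=1}^{j_1}|g_j-u_j^2|\le p$ and, by \eqref{eq:f}, $\sum_{j=1}^{j_1}|f_j-u_{j-1}^2|\le p+2j_1/n$. Then use $(\sqrt x-\sqrt y)^2\le|x-y|$ and the triangle inequality in $\ell_2$.

Substituting \eqref{eq:Abound} and \eqref{eq:Fbound} in \eqref{eq:W}, now with $W=1$,
\begin{equation}
 \label{eq:Q}
 \Delta_\theta(n)\le\frac1{2L}-\left(1-\frac CT\right)\frac{2Q}{w^2}+O(L^{-3/2}).
\end{equation}
By \eqref{eq:assume}, $Q\le3$. It remains to show that $Q\ge z_1-O(1/T)$.

\emph{The boundary condition.} For $1\le j\le j_0$ and $\lambda\ge L-\sqrt L$,
\[
 \frac{\beta_j(\lambda)}{\beta_{j-1}(\lambda)}=\frac{(n-j+1)\lambda}{j(n-\lambda)}\ge\frac\lambda j\ge\frac{L-\sqrt L}{L-3\sqrt L}\ge\left(1+L^{-1/2}\right)^2 .
\]
Hence $u_j\ge(1+L^{-1/2})u_{j-1}$ in this range, which implies $(u_j-u_{j-1})^2\ge(u_j^2-u_{j-1}^2)/(3\sqrt L)$. Summing,
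\begin{equation}
 \label{eq:wall}
 \frac{u_{j_0}^2}{3\sqrt L}\le u_0^2+\sum_{j=1}^{j_0}(u_j-u_{j-1})^2=O(w^{-2}).
\end{equation}
The same geometric growth gives
\begin{equation}
 \label{eq:left}
 \sum_{j\le j_0}u_j^2=O\bigl(\sqrt L\,u_{j_0}^2\bigr)=O(L/w^2)=O(T^{-2}).
\end{equation}

\emph{Passing to the half line.} Let $U$ be the piecewise linear function on $[y_0,j_1]$ that interpolates $U(y_0)=0$ and $U(j)=u_j$ for $j_0\le j\le j_1$. The integral of $U'^2$ over $[y_0,j_0]$ is exactly the left hand side of \eqref{eq:wall}. Thus,
\begin{equation}
 \label{eq:kinetic}
 w^2\int U'^2dy\le Q_1+w^2u_0^2 .
\end{equation}
The integral of $U^2$ over $[y_0,j_0]$ is $\sqrt L\,u_{j_0}^2=O(T^{-2})$. For $j_0<j\le j_1$, its integral over $[j-1,j]$ differs from $u_j^2$ by at most $|u_j^2-u_{j-1}^2|$. By the Cauchy--Schwarz inequality, these differences sum to $O(1/w)$. With \eqref{eq:left}, every bounded function $\zeta$ with Lipschitz constant $O(1/w)$ therefore satisfies
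\begin{equation}
 \label{eq:test}
 \int\zeta U^2dy=\sum_{j\le j_1}\zeta(j)u_j^2+O\left(\frac{1+\sup|\zeta|}{T^2}\right).
\end{equation}

Define $\phi(t)=\sqrt w\,U(y_0+wt)\chi(t)$ for $0\le t\le T$, and $\phi(t)=0$ for $t>T$. This is possible since $y_0+wT\le j_1$. Because $Q_2\le3$, the sum of $u_j^2$ over $j\ge y_0+wT/2$ is at most $6/T$. Hence \eqref{eq:test} shows that, for each fixed bounded Lipschitz function $\eta$,
\begin{equation}
 \label{eq:weak}
 \int\eta\,\phi^2dt=E\,\eta\left(\frac{J-y_0}{w}\right)+O(1/T).
\end{equation}
In particular, $\|\phi\|^2=1+O(1/T)$. By \eqref{eq:kinetic} and $|\chi'|\le2/T$, we have $\int\phi'^2\le Q_1+O(1/T)$. By \eqref{eq:test} with $\zeta=V$, we have $\int t\phi^2\le Q_2+O(1/T)$. Since $\phi(0)=0$, inequality \eqref{eq:airy} applies, and
\begin{equation}
 \label{eq:gap}
 Q\ge z_1+(z_2-z_1)\left\|\phi-\langle\phi,\varphi\rangle\varphi\right\|^2-O(1/T).
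\end{equation}
Together with \eqref{eq:Q} and \eqref{eq:scales}, this proves \eqref{eq:main}.

\emph{The limit law.} If the excess is within $o(L^{-4/3})$ of the supremum, then \eqref{eq:Q} gives $Q\le z_1+o(1)$. By \eqref{eq:gap} and $\|\phi\|\to1$, it follows that $\phi^2\to\varphi^2$ in $L^1$. By \eqref{eq:weak}, $(J-y_0)/w$ converges in distribution to the density $\varphi^2$. Chebyshev's inequality then gives $P(\Lambda>4L)\le2P(J>2L)\to0$. Finally, $E[(J-\Lambda)^2;\Lambda\le4L]\le4L=o(w^2)$, and $L-y_0=o(w)$. Hence $(\Lambda-L)/w$ has the same limit.
\end{proof}

\subsection{Bounded Entropy and Fixed Sources}

A simpler form of Corollary~\ref{cor:upper} is used here and in the next section. Fix $\delta\in(0,1)$ and $r_0>1$, let $r\le r_0$, and take $W=\sqrt n$. Then $1-1/r\ge(\ln r)/r_0$. If $n\theta_i\le(1-\delta)L$, then $(1-\theta_i)^n\ln W\ge(\ln n)^\delta/4$, and the summand of letter $i$ in \eqref{eq:upper} vanishes for large $n$. Hence, for large $n$ and all sources,
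\begin{equation}
 \label{eq:count}
 \Delta_\theta(n,m)\le\left(2\sqrt n+\frac{1+\delta}2\,k^*\right)\ln r,\qquad k^*\dfn\#\{i:n\theta_i>(1-\delta)L\}.
\end{equation}

\begin{proof}{of Theorem~\ref{th:entropy}}
Let $\tau=(\ln n)^2/n$, and let $H^{(n)}=\sum_{\theta_i\le\tau}\theta_i\ln(1/\theta_i)$. At most $1/\tau$ letters have $\theta_i>\tau$. The remaining letters have total probability at most $H^{(n)}/\ln(1/\tau)$. Thus,
\[
 k^*\le\frac{n}{(\ln n)^2}+\frac{nH^{(n)}}{(1-\delta)L\ln(1/\tau)} .
\]
Substitute this in \eqref{eq:count} with $m=n+1$, so that $\ln r\le1/n$. Since $H^{(n)}\le H_0$ and $\delta$ is arbitrary, the upper bound in \eqref{eq:entropy} follows. For a fixed source, $H^{(n)}\to0$, which proves the second claim.

For the lower bound in \eqref{eq:entropy}, take the set $S$ of Lemma~\ref{lem:cluster} with $\mu=H_0/\ln n$, and add one letter of probability $1-\mu$. The entropy is at most $\mu\ln(n/L)+\mu\le H_0$. Corollary~\ref{cor:lower} gives $\Delta_\theta(n)\ge(1-o(1))\mu/(2L)$.

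For the last claim, assume without loss of generality that $\varepsilon_n\ge1/\ln n$. Set $n_0=6$, and choose $n_1<n_2<\cdots$ recursively. Let $S_l$ be the set given by Lemma~\ref{lem:cluster} for $n=n_l$ and $\mu=3\varepsilon_{n_l}/\ln n_l$. Take $n_l$ so large that $\varepsilon_{n_l}\le2^{-l}/n_{l-1}$, and that $(1-\theta_i)^{n_l}\le1/n_l$ for all letters of $S_1,\ldots,S_{l-1}$. The sets $S_l$ have total probability at most $1/2$. One more letter receives the rest.

The set $S_l$ contributes at most $3\varepsilon_{n_l}$ to the entropy, so $H_\theta(X)\le2$. Apply \eqref{eq:lower} with $n=n_l$ and $S=S_l$. The earlier sets and the added letter contribute at most $2/n_l$ to its sum, and the later sets at most $3/n_l$. Hence $\Delta_\theta(n)\ge(3/2-o(1))\varepsilon_n/(L\ln n)$ along $n=n_l$.
\end{proof}

\section{Blocks of Indices - Proofs}
\label{sec:pf_blocks}

\subsection{Bounded Alphabets}

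\begin{proof}{of Theorem~\ref{th:alphabet}}
Fix $\delta\in(0,1)$. For finite $k$, \eqref{eq:upper} with $W=\sqrt k$ gives $\Delta_\theta(n,m)\le(2\sqrt k+(1+\delta)k/2)\ln r$. For every $k$, \eqref{eq:count} holds with $k^*\le n/((1-\delta)L)$. Since $\delta$ is arbitrary, these two bounds prove the upper bound in \eqref{eq:alphabet}.

For the lower bound, let
\[
 k'=\min\left\{k,\left\lfloor\frac{(1-\delta)n}{L}\right\rfloor\right\},\qquad
 \lambda=\frac n{k'},\qquad \alpha=\sqrt{\min\{\lambda,k'\}}\to\infty .
\]
Apply Theorem~\ref{th:exist} with $k'$ letters, $\varepsilon^2=\alpha/\lambda$, and $\ell=\max\{m,\lceil(1+\delta)n\rceil\}$. Then $\varepsilon\to0$, $k'/\varepsilon^2=n/\alpha=o(n)$, and $\varepsilon^2\ell/k'^3=O(\alpha/k'^2)\to0$. Since $\ell/n\ge1+\delta$,
\[
 \Gamma=(1-o(1))\frac{k'}2\ln\frac\ell n .
\]
If $\ell>m$, then $\frac{m-n}{\ell-n}\ln\frac\ell n\ge\frac{m-n}{\ell}\ge\frac n\ell\ln r$. Thus, whether or not $\ell=m$, the first term of \eqref{eq:exist} is at least $(1-o(1))k'(\ln r)/(2+2\delta)$.

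For the second term, $m-n\le r_0n\ln r=r_0k'\lambda\ln r$, and $\ln k'\le e^L\le e^{(1-\delta)\lambda}$. This term is therefore at most
$r_0\lambda e^{-(\delta-2\varepsilon)\lambda}\,k'\ln r=o(k'\ln r)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Long Blocks}

\begin{proof}{of Theorem~\ref{th:long}}
By passing to subsequences, assume that $s\to s_\infty\in[0,\infty]$. Note that $s\ln n=\frac12\ln r\to\infty$. If $s_\infty<1$, it follows that $\lambda_s$ is bounded away from $0$ and is $O(L)$.

\emph{Upper bound for $s_\infty<1$.} Fix a small $\delta$, and use \eqref{eq:upper} with $W=n/\ln n$. Its first term is $4sn=o(G(s)\,n\ln n)$. Let $s'=s(1+2\delta)/(1-2\delta)<1$. Since $(1-\theta_i)^n\ge e^{-n\theta_i}-1/n$, the summand of letter $i$ is, for large $n$, at most
\[
 \left[(1+2\delta)s-(1-2\delta)e^{-n\theta_i}\right]^+\ln n\le n\theta_i\,G(s')\ln n .
\]
These terms add up to $G(s')\,n\ln n$. Now let $\delta\to0$, using the continuity of $G$ if $s_\infty>0$, and its asymptotic form at $0$ if $s_\infty=0$.

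\emph{Lower bound for $s_\infty\le1$.} First let $s_\infty<1$. Apply Theorem~\ref{th:exist} with a fixed $\varepsilon$, $\ell=m$, and $k=\lfloor(1-2\varepsilon)n/\lambda_s\rfloor$. Then $k=O(n)$ and $m=o(k^3)$, so $\Gamma\ge(k-1)s\ln n-O(k)$. Hence,
\[
 \Delta_\theta(n,m)\ge k\left(s-e^{-\lambda_s}\right)\ln n-O(k)
 \stackrel{(a)}{=}(1-2\varepsilon-o(1))\,G(s)\,n\ln n,
\]
where $(a)$ holds because $(s-e^{-\lambda_s})\ln n=\frac{\lambda_s}{1+\lambda_s}\,s\ln n\to\infty$. Then let $\varepsilon\to0$. If $s_\infty=1$, repeat the argument with a fixed $s'<1$ in place of $s$, and with $\ell=\lfloor n^{1+2s'}\rfloor\le m$. Then let $s'\to1$.

\emph{Lower bound for $s_\infty>1$.} Take the linear distribution $\theta_i=(2i-1)/k^2$, $1\le i\le k$, with $k=\lfloor m^{1/3}/\ln m\rfloor$. Here $k\ge n\ln n$ for large $n$, and $H_\theta(X)\ge\ln(k/2)$. Each of the first $n$ indices is a repetition with probability at most $2n/k$. Hence $H_\theta(\Psi^n)\le n\left(\ln2+(2n/k)\ln n\right)=O(n)$, and $D_\theta(n)\ge(1-o(1))\frac n3\ln m$.

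At length $m$ almost no decrease remains, as in the first region of \cite[Theorem~7]{part2}. Indeed, suppose that every count in $X^m$ differs from its mean by less than $m/k^2$. Then the counts are positive and increase with $i$, so $X^m$ can be read from its pattern. By Bernstein's inequality, this event fails with probability at most $2ke^{-m/(5k^3)}$. At most $k!$ sequences share a pattern, so Fano's inequality gives
\[
 D_\theta(m)\le\ln2+2ke^{-(\ln m)^3/5}\ln(k!)=O(1).
\]
Since $\frac n3\ln m=G(s)\,n\ln n$, the bound follows.

\emph{Upper bound for $s_\infty\ge1$.} Here $m\ge n^2$ for large $n$. The decrease $D_\theta(m)$ is bounded from below by the method of bins of \cite{part1}. For $b=1,2,\ldots$, let bin $b$ contain the letters with $b\le\sqrt{m\theta_i}<b+1$, and let bin $-b$ contain those with $2^{-b}\le m\theta_i<2^{1-b}$. Let $k(i)$ be the number of letters in the bin of $i$, and let $\bar\theta_i$ be their mean probability. Letter $i$ occurs in $X^m$ with probability $p_i\ge\frac12\min\{1,m\theta_i\}$. By \eqref{eq:d},
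\[
 m\,d(\theta_i,\bar\theta_i)\le9\min\{1,m\theta_i\}\le18p_i .
\]

Form a new source by replacing $\theta_i$ with $\bar\theta_i$ in every bin that has more than $e^{19}$ letters. Bound $H_\theta(\Psi^m)$ by the cross entropy with respect to the pattern law of this source. If $K$ of the $k$ letters of such a bin occur in $x^m$, they can be relabeled within the bin in $k!/(k-K)!\ge(k/e)^K$ ways. Relabeling preserves both the pattern and the probability under the new source. Therefore $D_\theta(m)\ge\sum_ip_i[\ln k(i)-19]^+$. Since $D_\theta(n)\le nH_\theta(X)$,
\begin{equation}
 \label{eq:bins}
 \Delta_\theta(n,m)\le\sum_i\left\{n\theta_i\ln\frac1{\theta_i}-p_i\left[\ln k(i)-19\right]^+\right\}.
\end{equation}

Let $m'=\max\{m,n^3\}$ and $\tau=m'^{-1/3}(\ln m')^{-2}>1/m$. The letters with $\theta_i\ge\tau$ contribute to \eqref{eq:bins} at most
\[
 n\ln\frac1\tau=(1+o(1))\frac n3\ln m'=(1+o(1))\,G(s)\,n\ln n .
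\]
If $1/m\le\theta_i<\tau$, then $n\theta_i\ln(1/\theta_i)\le n\tau\ln m'\le1/2$. The summand can then be positive only if $k(i)<e^{20}$. There are $O(\sqrt{m\tau})$ such letters, and they contribute $O(n\tau^{3/2}\sqrt m\ln m')=O(n)$.

Finally, consider a nonempty bin $-b$ with total probability $\mu_b$. Its letters satisfy $1/\theta_i\le2^bm$, $k(i)\ge\mu_b2^{b-1}m$, and $p_i\ge2n\theta_i$. The bin thus contributes at most
\[
 2n\mu_b\ln\frac{2e^{19}}{\mu_b\sqrt{2^bm}}\le\frac{Cn}{\sqrt{2^bm}},
\]
where $x\ln(y/x)\le y$ was used. The sum over $b$ is $O(n)$. This concludes the proof of \eqref{eq:long}.
\end{proof}

\section{Summary and Conclusions}

The amount by which the conditional entropy of a pattern can exceed the entropy of its i.i.d.\ source was studied for discrete sources of finite entropy. For the next index, the largest excess was determined to second order. It decays as $1/(2\ln\ln n)$, and the Airy function describes both the correction and the extremal sources. First order results were derived for growing bounds on the alphabet size, for bounded entropy, and for blocks of any length over unrestricted alphabets. The best rate that holds for every fixed source was also found. For a fixed alphabet size, the limiting constant of the largest excess was not determined.

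\end{document}
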